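# Exact recovery of rare and common segment variants

Claude

*Autonomous unpublished manuscript*

## Summary

Recurrent copy number variants appear as segments on which an unknown fraction of $N$ aligned sequences of length $T$ have shifted means. Optimality theory for this model has concentrated on detecting one segment. We ask when all $q$ segments, with all their endpoints, can be recovered without error. For independent Gaussian noise of known variance and well-separated segments of length at most $L$, we bound the error probability of a single procedure under arbitrary unknown amplitude distributions. We also give lower bounds for procedures that know these distributions. The bounds yield the same threshold, including its constants, when $\log q=o(N)$ and $\log T$ dominates $(\log N)^{27}+(\log N)^{16}\log(qL)$. Under these conditions, a growing number of segments with common length $\ell$ and a common distribution of moderate amplitudes can be recovered once each carries Kullback–Leibler information above $\log T$ and relative Fisher information above $8\ell\log q$, by a fixed factor. Neither constant can be lowered.

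*Some key words:* DNA copy number variant; Empirical Bayes; Exact recovery; Fisher information; Information pooling.

## 1. Introduction

A copy number variant is a stretch of DNA that is deleted or duplicated in some members of a population. Its trace in one sample may be too faint to see, so it is natural to combine samples before searching for it (Zhang et al., 2010; Siegmund et al., 2011). The intended result is a catalogue that lists every variant, rare or common, with its endpoints and with no false entries.

Jeng et al. (2013) proposed a higher criticism scan that adapts to the proportion of carriers. Their Theorem 2 assumes Gaussian amplitudes among carriers and $\log T=N^{o(1)}$. It states that a given detectable segment enters a set of candidate intervals with probability $1-O(N^{-c})$. Chan & Walther (2015) extended the detection boundary to $\log(T/\ell)\approx N^{\zeta}$, where $\ell$ is the segment length, locating it up to a factor $N^{\epsilon}$ in the carrier proportion. Neither theorem says when the reported intervals are the true ones.

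Estimation of locations has been studied in related models. Pilliat et al. (2023) gave conditions, optimal up to constants, for finding multiple high-dimensional change-points. Kaddouri & Ndaoud (2026) found an exact recovery threshold, governed by the logarithm of the number of transitions, for a two-state Gaussian hidden Markov model. The closest work on endpoints is by Reale et al. (2026), who date one break in a panel, in the worst case over sparse jump vectors. They obtain the exact error exponent for strong signals and its value up to subpolynomial factors for weak ones, where their boundary is that of sparse classification (Ingster et al., 2009). They allow an unknown baseline and variance, so our results do not contain theirs.

In this paper we strengthen the conclusion of Jeng et al. (2013) from the inclusion of one segment among the candidates to the exact recovery of all segments, assuming that they are well separated. We use a new procedure, whose error bound holds for all $T$, $q$ and amplitude distributions once $N$ is large. Under the growth conditions in the Summary, it attains the threshold of an oracle that knows those distributions. The constants are exact for rare and common variants alike, even when the carriers themselves cannot be identified. For segments of bounded length, the growth conditions reduce to $(\log N)^{5/2}+\log(qL)=o(\log T)$.

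## 2. Statistical model and method

### 2·1. *Statistical model with arbitrary amplitudes*

Let $\mathbb I=\{I_1,\ldots,I_q\}$ consist of disjoint intervals in $\{1,\ldots,T\}$, with lengths $\ell_k$. We observe
$$
X_{it}=\sum_{k=1}^q \ell_k^{-1/2}a_{ik}1_{\{t\in I_k\}}+Z_{it}\quad(i=1,\ldots,N;\ t=1,\ldots,T),\tag{1}
$$
where $Z_{it}\sim N(0,1)$ and $a_{ik}\sim G_k$ are all independent. The distributions $G_k$ are unknown and arbitrary; an atom at zero represents the noncarriers. For a known $L\le T$, we assume that
$$
\ell_k\le L,\qquad \operatorname{dist}(I_j,I_k)\ge 3L\quad(j\ne k).\tag{2}
$$
Some separation is needed, since two adjacent segments can produce the same data as their union.

Throughout, $h=\log N$, and a segment is called *long* if $\ell_k\ge h^{15}$. The letter $C$ denotes absolute constants. Unless stated otherwise, "large $N$" means that $N$ exceeds an absolute constant.

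For an interval $J$, put $X_{J,i}=|J|^{-1/2}\sum_{t\in J}X_{it}$. Then $X_{I_k,i}$ is distributed as $Y_k=a+Z$, with independent $a\sim G_k$ and $Z\sim N(0,1)$. Its density is $\phi g_{G_k}$, where $\phi$ is the standard normal density and
$$
g_G(y)=\int \exp(ay-a^2/2)\,G(da).
$$
Let $W_k=\sum_i\log g_{G_k}(X_{I_k,i})$ and $m_k(y)=E(a\mid Y_k=y)$. The difficulty of segment $k$ will be described by
$$
u_k(x)=\operatorname{pr}(W_k\le x),\qquad b_k=E\left[1-\exp\left\{-\frac{m_k(Y_k)^2}{8\ell_k}\right\}\right].\tag{3}
$$
The first quantity concerns finding the segment, and the second concerns placing its endpoints.

### 2·2. *Amplitude adaptive segment recovery procedure*

The procedure scans with a nonparametric likelihood ratio and then re-estimates the endpoints of long intervals. Ties may be broken by any fixed rule.

*Step* 1. For every interval $J$ with $|J|\le L$, compute $S(J)=S(X_{J,1},\ldots,X_{J,N})$, where
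$$
S(y)=\sup_G\sum_i\log g_G(y_i).
$$

*Step* 2. Let $\lambda$ be the smallest number such that $\operatorname{pr}\{S(Z_1,\ldots,Z_N)>\lambda\}\le (NTL)^{-1}$ for independent standard normal $Z_i$. Form the candidate set $\mathbb I^{(1)}=\{J:S(J)>\lambda\}$.

*Step* 3. Select a candidate with the largest score and delete all candidates within distance $L$ of it. Repeat until none remains. The selected intervals are the *pilot intervals*.

*Step* 4. Retain every pilot interval shorter than $h^{15}$. Apply Steps 5–7 to every other pilot interval $\tilde I$.

*Step* 5. Let $D$ be the largest power of two not exceeding $h^{-9}|\tilde I|$. Let $B_1,\ldots,B_n$, from left to right, be the blocks $(jD,jD+D]$, with $j$ an integer, that lie in $\tilde I$. Put $B=B_3\cup\cdots\cup B_{n-1}$ and $U_i=X_{B,i}$.

*Step* 6. Divide $[-h,h]$ into $\lceil2h^5\rceil$ equal cells $Q$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the span of the vectors $(1_{\{U_i\in Q\}})_i$ and $(U_i1_{\{|U_i|>h\}})_i$. Set $\hat A=P\bar X$, where $\bar X_i=D^{-1}\sum_{t\in B_2}X_{it}$.

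*Step* 7. Consider the intervals $J\subset\{1,\ldots,T\}$ obtained by extending $B_2\cup B$ by at most $3D$ locations on each side. Replace $\tilde I$ by the one that maximizes
$$
\sum_{t\in J}c_t,\qquad c_t=\sum_i\hat A_i(X_{it}-\hat A_i/2).
$$

*Step* 8. Report the resulting collection $\hat{\mathbb I}$.

*Remark* 1. The maximization in Step 1 is the convex problem of Kiefer & Wolfowitz (1956), and $S$ was studied as a test statistic by Jiang & Zhang (2016). Step 3 modifies the selection rule of Jeng et al. (2013). Step 6 uses the idea of estimating posterior means by regressing one replicate on others; see Ignatiadis et al. (2023).

*Remark* 2. The powers of $h$ are chosen to keep the proofs short. They are not recommendations for practical sample sizes.

## 3. Optimal adaptivity of the segment recovery procedure

### 3·1. *Familywise error control*

False selections are controlled by construction. The first theorem also shows that maximizing over all distributions adds little to the threshold.

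**Theorem 1.** *Assume model* (1). *With probability at least $1-N^{-1}$, every candidate meets a true segment. Moreover, there is an absolute constant $C_0$ such that, for $N^{-1}\le\eta\le1/20$,*
$$
\lambda\le\frac{\log(NTL)+R_\eta}{1-\eta},\qquad R_\eta=C_0\eta^{-1/2}h^{5/2}.
$$

All proofs are given in the Appendix.

### 3·2. *The threshold for exact recovery*

We first establish a benchmark. Fix a list $(\ell_k,G_k)$ $(k=1,\ldots,q)$ with $\ell_k<L$ and $T\ge4qL$. Let $\mathcal C$ contain all configurations satisfying (2) whose $k$th segment has amplitude distribution $G_k$ and length $\ell_k$. For a long segment, the length $\ell_k+1$ is also allowed. The risk of an estimator $\check{\mathbb I}$ and the oracle risk are
$$
\mathcal R(\check{\mathbb I})=\max_{\mathbb I\in\mathcal C}\operatorname{pr}(\check{\mathbb I}\ne\mathbb I),\qquad \mathcal R^*=\inf_{\check{\mathbb I}}\mathcal R(\check{\mathbb I}).
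$$
The infimum includes estimators that know $q$, every $G_k$, and every length to within one. Statements about these risks always refer to such a list.

**Proposition 1.** (a) *With $x_0=\log\{T/(8Nq^2L)\}$,*
$$
1-\mathcal R^*\le\prod_{k=1}^q\{1-u_k(x_0)+(qN)^{-1}\}.
$$
(b) *For $0<\epsilon\le1/10$, there are $c_\epsilon>0$ and $N_\epsilon$ such that, for $N\ge N_\epsilon$,*
$$
1-\mathcal R^*\le\exp\Big\{-c_\epsilon\sum_{k:\ \ell_k\ge h^{15},\ b_k\le\epsilon}e^{-(1+3\epsilon)Nb_k}\Big\}.
$$

The next theorem bounds the error of the procedure by the same quantities. Define
$$
\Lambda_\eta=\max\big[\lambda,\ 2\eta^{-1}\{R_\eta+\log(2NqL^2)\}\big],
$$
$$
\Lambda=(1+h^{-1})\log T+h^{27}+4h^{16}\log(qL).
$$

**Theorem 2.** *Assume* (1)–(2), *with $q\ge1$ and $N$ large.*

(a) *Let $N^{-1}\le\eta\le1/20$. With probability at least $1-2N^{-1}-\sum_ku_k(\Lambda_\eta)$, there are exactly $q$ pilot intervals, and they can be labelled so that $|\tilde I_k\triangle I_k|\le9\eta\ell_k$ for all $k$.*

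(b) *The final estimate satisfies*
$$
\operatorname{pr}(\hat{\mathbb I}\ne\mathbb I)\le\frac2N+\sum_{k=1}^qu_k(\Lambda)+C\sum_{k:\ \ell_k\ge h^{15}}\exp\{-(1-C/h)Nb_k\}.\tag{4}
$$

Combining the upper and lower bounds gives the main result. For $c>0$, let
$$
\Delta(c)=\sum_{k=1}^qu_k(c\log T)+\sum_{k:\ \ell_k\ge h^{15}}\exp(-Nb_k/c).
$$

**Theorem 3.** *Let $N\to\infty$, and let $T$, $L$, $q$ and the list $(\ell_k,G_k)$ vary with $N$. Suppose either that*
$$
\log q=o(N),\qquad h^{27}+h^{16}\log(qL)=o(\log T),\tag{5}
$$
*or that $\max_k\ell_k$ is bounded and $h^{5/2}+\log(qL)=o(\log T)$.*

(a) *If $\Delta(c)\to0$ for some $c>1$, then $\mathcal R(\hat{\mathbb I})\to0$.*

(b) *If $\liminf\Delta(c)>0$ for some $c<1$, then $\liminf\mathcal R^*>0$. If $\Delta(c)\to\infty$ for some $c<1$, then $\mathcal R^*\to1$.*

The theorem applies to each sequence of lists separately. In its range, ignorance of the carrier proportions and amplitude distributions therefore has no first-order cost, whatever they are.

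### 3·3. *Explicit recovery boundaries*

Define the Kullback–Leibler information and the Fisher information relative to $\phi$ by
$$
K_k=E\log g_{G_k}(Y_k),\qquad F_k=E[\{(\log g_{G_k})'(Y_k)\}^2]=E\{m_k(Y_k)^2\}.
$$
Call the amplitudes *moderate* if $\int\exp(a^2/h^2)G_k(da)\le2$ for all $k$.

**Corollary 1.** *Let $N\to\infty$, let the amplitudes be moderate, and fix $0<\epsilon<1$.*

(a) *Suppose that $q\to\infty$, that $NK_k\ge(1+\epsilon)\Lambda$ for all $k$, and that $NF_k\ge8(1+\epsilon)\ell_k\log q$ for all long segments. Then $\mathcal R(\hat{\mathbb I})\to0$.*

(b) *If $h^4+\log(qL)=o(\log T)$ and $NK_k\le(1-\epsilon)\log T$ for some $k$, then $\mathcal R^*\to1$.*

(c) *If $q\to\infty$ and all segments are long and satisfy $NF_k\le8(1-\epsilon)\ell_k\log q$, then $\mathcal R^*\to1$.*

Under (5), $\Lambda\sim\log T$. The logarithmic Sobolev inequality $F_k\ge2K_k$ (Gross, 1975) then shows that, for segments that are not long, the condition on $K_k$ implies the one on $F_k$. Hence, under (5), for $q\to\infty$ segments with a common length and a common moderate amplitude distribution, the threshold is
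$$
\min\left(\frac{NK}{\log T},\ \frac{NF}{8\ell\log q}\right)=1.
$$

To compare with earlier work, take
$$
G_k=(1-\pi)\delta_0+\pi N(\nu,\tau^2),\qquad \pi=N^{-\beta},\quad 0\le\beta<1,
$$
where the parameters may depend on $k$. This gives $X_{I_k,i}$ the distribution in equation (8) of Jeng et al. (2013). Put
$$
\alpha(x)=\beta+\frac{(x-r^{1/2})^2}{1+\tau^2},\qquad \kappa_0(\beta,r,\tau)=1-\min_x\max\{\alpha(x),2\alpha(x)-x^2\}.
$$
For the calibrations of $\nu$ used in that paper, define
$$
\kappa=\begin{cases}\kappa_0(\beta,r,\tau),&|\nu|=(2rh)^{1/2},\ r>0,\\ \kappa_0(\beta,0,\tau),&|\nu|=N^{-r},\ r\ge0,\ \tau>0,\\ 1-2\beta-2r,&|\nu|=N^{-r},\ r\ge0,\ \tau=0.\end{cases}
$$
We check in the Appendix that $\kappa>0$ throughout its detectable region.

**Corollary 2.** *Let $N\to\infty$ with $\log T=N^{\zeta+o(1)}$, $\log(2q)=N^{\xi+o(1)}$ and, uniformly in $k$, $\ell_k=N^{\gamma_k+o(1)}\le L$. Let $(\beta_k,r_k,\tau_k,\gamma_k)$ range over a fixed finite set.*

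(a) *If $\kappa_k>\zeta$, then $\operatorname{pr}(I_k\notin\mathbb I^{(1)})\le\exp(-N^{\kappa_k-o(1)})$. No separation is required.*

(b) *If* (2) *holds and $\kappa_k>\max(\zeta,\gamma_k+\xi)$ for all $k$, then $\operatorname{pr}(\hat{\mathbb I}=\mathbb I)\to1$.*

(c) *Suppose that all segments have the same parameters. Then $\liminf\mathcal R^*>0$ if $\gamma>0$ and $\kappa<\gamma+\xi$. The same holds if $\max(\kappa,\xi)<\zeta$ and $\log L\le N^{o(1)}$.*

For $\zeta=0$, part (a) gives the conclusion of Theorem 2 of Jeng et al. (2013) for the present procedure, with a stretched exponential error in place of a polynomial one. For separated segments of length $N^{o(1)}$, part (b) turns it into exact recovery under the same signal conditions. When $\zeta<\kappa<\gamma+\xi$, the segments can be detected but no procedure recovers them consistently.

On the line $\kappa=\gamma+\xi>\zeta$, the proof shows that $NK/\Lambda\to\infty$. For $q\to\infty$ identical segments, Corollary 1 then gives the exact threshold $NF=8\ell\log q$ without (5), even if $T$ is polynomial in $N$. We do not determine the constants in every regime. In particular, they are not obtained for segments of bounded length when $T$ is polynomial in $N$ or $q$ is a power of $T$.

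## Appendix

### *Proof of Theorem* 1

There are at most $TL$ intervals, so the first assertion is a union bound. The second follows from Markov's inequality and the next lemma, in which $E_0$ denotes expectation under pure noise. The proof is a crude form of the entropy argument for Gaussian mixtures (Ghosal & van der Vaart, 2001).

**Lemma A1.** *For $N^{-1}\le\eta\le1/20$, $E_0\exp\{(1-\eta)S\}\le\exp(R_\eta)$.*

*Proof.* Write $f_G=\phi g_G$. Fourier inversion gives, for every $G$ and $j\ge0$,
$$
\sup_y|f_G^{(j)}(y)|\le\sup_y|\phi^{(j)}(y)|\le E|Z|^j\le j!.\tag{A1}
$$
Let $M=\lceil2(h/\eta)^{1/2}\rceil$, $n=\lceil\log_2(NM)\rceil\le Ch$ and $\delta=2^{-n}$. On each of the $2M$ unit intervals of $[-M,M]$, expand $f_G$ to degree $n-1$ about the midpoint and round the coefficients to multiples of $\delta$. By (A1), the error is at most $3\delta$, and at most $(2/\delta+1)^{2Mn}\le\exp(CMh^2)$ coefficient arrays occur.

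Choose one mixture density $f_j$ for each array that occurs. Every $f_G$ is bounded on $[-M,M]$ by some $f_j+6\delta$. Hence, for $d\le N$,
$$
\int_{[-M,M]^d}\sup_G\prod_{i=1}^df_G(y_i)\,dy\le e^{CMh^2}(1+12M\delta)^N\le e^{CMh^2+12}.
$$
For coordinates outside $[-M,M]$, use $g_G(y)\le e^{y^2/2}$ and
$$
\int_{|y|>M}\phi(y)e^{(1-\eta)y^2/2}dy\le\eta^{-1/2}e^{-\eta M^2/2}\le N^{-1}.
$$
The statistic $S$ computed from the remaining coordinates is nonnegative, so its factor $1-\eta$ may be dropped. Summing over the set of outside coordinates gives
$$
E_0e^{(1-\eta)S}\le(1+N^{-1})^Ne^{CMh^2+12}.\qquad\square
$$

### *Proof of Theorem* 2(a)

We use the hypercontractive inequality of Nelson (1973) in the following form. Let $V,V'$ be jointly Gaussian standard normal vectors with cross-covariance $\rho$ times the identity, where $0\le\rho\le1$, and let $p=1/(1+\rho)$. For nonnegative measurable $\varphi_1,\varphi_2$,
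$$
E\{\varphi_1(V)^p\varphi_2(V')^p\}\le\{E\varphi_1(V)\,E\varphi_2(V')\}^p.\tag{A2}
$$

Fix $k$ and an interval $J$ of length at most $L$ that meets $I_k$. Suppose that
$$
\rho=|J\cap I_k|/(|J|\ell_k)^{1/2}\le1-2\eta .
$$
By (2), $J$ meets no other segment. The data on $J\cup I_k$ therefore have likelihood ratio $e^{W_k}$ relative to pure noise, under which $X_{I_k,i}$ and $X_{J,i}$ have correlation $\rho$.

Put $x=p(2-\eta)-1\ge\eta/2$. On the event $\mathcal B=\{S(J)\ge S(I_k),\ W_k>\Lambda_\eta\}$ we have $W_k\le S(J)$. Since $1=p+p(1-\eta)-x$, on this event
$$
e^{W_k}\le e^{pW_k}e^{p(1-\eta)S(J)}e^{-x\Lambda_\eta}.
$$
By (A2) and Lemma A1,
$$
\operatorname{pr}(\mathcal B)=E_0(e^{W_k}1_{\mathcal B})\le\exp(R_\eta-\eta\Lambda_\eta/2)\le(2NqL^2)^{-1}.
$$
At most $2L^2$ intervals meet each segment. Thus, with the stated probability, none of the events $\mathcal B$ occurs, $W_k>\Lambda_\eta$ for all $k$, and every candidate meets a segment.

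On this event each $I_k$ is a candidate. Candidates meeting the same segment are within distance $L$ of each other, while those meeting different segments are more than $L$ apart. Step 3 thus selects exactly one interval $\tilde I_k$ for each $k$, and $S(\tilde I_k)\ge S(I_k)$. Its correlation $\rho$ with $I_k$ must exceed $1-2\eta$. As $|\tilde I_k\cap I_k|\ge\rho^2\max(|\tilde I_k|,\ell_k)$,
$$
|\tilde I_k\triangle I_k|\le(1-\rho^2)\ell_k+(\rho^{-2}-1)\ell_k\le9\eta\ell_k.\qquad\square
$$

### *Two lemmas on posterior means*

Fix a long segment and drop the index $k$. Let $f$ be the density of $Y=a+Z$, so that $m(y)=y+f'(y)/f(y)$. Put $\Psi(x)=1-\exp\{-x^2/(8\ell)\}$ and $s=h^{-1/2}$, and define
$$
\mathcal T=\{y:E(e^{Z^2/4}\mid Y=y)\le N^3\},\qquad \mathcal U=\{y:|y|\le2h,\ f(y)\ge N^{-3}\},
$$
$$
\omega(y)=\sup_{|x-y|\le s}|m'(x)|.
$$
Bounds on the score through $\log(1/f)$, as in part (ii) below, appear in Jiang & Zhang (2009). Chen & Wu (2026) use polynomial approximation for inequalities related to part (iii).

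**Lemma A2.** *The following hold for large $N$.*

(i) *We have $\mathcal U\subset\mathcal T$ and $\operatorname{pr}(Y\notin\mathcal T)\le2N^{-3}$. For $y\in\mathcal T$ and all real $t$,*
$$
|m(y)-y|\le4h^{1/2},\qquad E[e^{t\{a-m(y)\}}\mid Y=y]\le e^{Cht^2}.
$$

(ii) *If $y\in\mathcal U$ and $|x-y|\le s$, then $|m(x)-x|\le4h^{1/2}$ and $e^{-4}\le f(x)/f(y)\le e^4$.*

(iii) $E\{\omega(Y)^2;\,Y\in\mathcal U\}\le Ch^7\ell b+N^{-2}$.

*Proof.* (i) Since $\phi(z)e^{z^2/4}\le1$,
$$
E(e^{Z^2/4}\mid Y=y)\le1/f(y),\tag{A3}
$$
which gives the inclusion. The probability bound is Markov's inequality. On $\mathcal T$, Jensen's inequality gives $E(e^{Z^2/(12h)}\mid Y=y)\le e$. Hence $E(Z^2\mid Y=y)\le12h$, and the conditionally centred $Z$ is sub-Gaussian with variance factor $Ch$. Both claims follow because $a=y-Z$.

(ii) By (A3) and Jensen's inequality, $|f'/f|\le2\{\log(1/f)\}^{1/2}$. The function $\{\log(1/f)\}^{1/2}$ is therefore 1-Lipschitz, and $\log\{1/f(x)\}\le4h$ for the stated $x$. Thus $|f'(x)/f(x)|\le4h^{1/2}$, which gives both claims.

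(iii) Let $\psi(x)=m(x)f(x)=xf(x)+f'(x)$. By (A1), $|\psi^{(j)}(x)|\le(|x|+2)(j+1)!$. Fix $y\in\mathcal U$, and let sup and av denote the supremum and average over $[y-s,y+s]$.

Let $\psi_0$ be the Taylor polynomial of $\psi$ at $y$ of degree $n-1$, where $n=\lceil h\rceil$. Then $\sup|\psi-\psi_0|$ and $\sup|\psi'-\psi_0'|$ are at most $Ch^3s^{n-1}\le N^{-10}$. On $[-1,1]$, the Legendre polynomial of degree $j$ is bounded by $1$ and its derivative by $j(j+1)/2$. Expanding $\psi_0$ in rescaled Legendre polynomials and applying the Cauchy–Schwarz inequality, we obtain
$$
\sup|\psi|+s\sup|\psi'|\le Ch^3(\operatorname{av}\psi^2)^{1/2}+N^{-9}.
$$
Since $m'=(\psi'-\psi f'/f)/f$, part (ii) yields
$$
f(y)\omega(y)^2\le Ch^7\operatorname{av}(m^2f)+N^{-14}.
$$
Integrate over $y\in\mathcal U$. The integral of $\operatorname{av}(m^2f)$ is at most that of $m^2f$ over the $s$-neighbourhood of $\mathcal U$. There $|m|\le3h$, so $m^2\le16\ell\Psi(m)$, and this integral is at most $16\ell b$. $\square$

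**Lemma A3.** *Let $B\subset I$ be a fixed interval with $|B|\ge(1-6h^{-9})\ell$. Construct $P$ from $U_i=X_{B,i}$ as in Step* 6, *and let $A=\ell^{-1/2}(a_1,\ldots,a_N)$. With $\theta=(1-h^{-1})/8$ and $N$ large,*
$$
E\exp(-\theta\|PA\|^2)\le C\exp\{-(1-C/h)Nb\}.
$$

*Proof.* Consider one sample. Let $Y=X_{I,i}$, $\sigma^2=\ell/|B|$ and $Y'=\sigma U$. The difference $Y'-Y$ is independent of $(a,Y)$ and is centred normal with variance $\sigma^2-1\le8h^{-9}$.

Define $w=Y'$ if $|U|>h$. If $U$ lies in a cell with centre $x_Q$, let $w$ be $m(x_Q)$ truncated to $[-2h,2h]$. The vector $(w_i)$ lies in the range of $P$, so
$$
\|PA\|^2\ge\ell^{-1}\sum_iv_i,\qquad v=2wa-w^2 .
$$
The $v_i$ are independent and identically distributed. It suffices to show that
$$
Ee^{-\theta v/\ell}\le1-(1-C/h)b+C/N.\tag{A4}
$$

Let $\mathcal E$ be the event that $|Y'-Y|\le8h^{-4}$, that $Y\in\mathcal T$, and that $Y\in\mathcal U$ if $|Y|\le2h$. Then
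$$
\operatorname{pr}(\mathcal E^c)\le N^{-4}+2N^{-3}+4hN^{-3}\le N^{-2}.
$$
Always $v\ge-(a-w)^2\ge-(|Y'-a|+4h)^2$, so $Ee^{-2\theta v/\ell}\le C$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C/N$ to (A4).

Write $m=m(Y)$, so that $v=m^2-(w-m)^2+2w(a-m)$. On $\mathcal E$, Lemma A2(i) gives
$$
\begin{aligned}
E(e^{-\theta v/\ell}\mid Y,Y')&\le\exp\left[-\frac{\theta\{m^2-(w-m)^2\}}{\ell}+\frac{Chw^2}{\ell^2}\right]\\
&\le\exp\left\{-\frac{(1-2/h)m^2}{8\ell}+\frac{(w-m)^2}{\ell}\right\},
\end{aligned}
$$
where we used $w^2\le2m^2+2(w-m)^2$ and $\ell\ge h^{15}$.

There are two cases on $\mathcal E$. If $|U|>h$, then $|m|\ge h/2$ and $|w-m|\le5h^{1/2}$, so $(w-m)^2\le Cm^2/h$. If $|U|\le h$, then $Y\in\mathcal U$ and $|x_Q-Y|\le9h^{-4}\le s$. By Lemma A2(ii) no truncation occurs, and $|w-m|\le\min\{9h^{-4}\omega(Y),5h\}$. In this case
$$
\exp\{(w-m)^2/\ell\}\le1+Ch^{-8}\omega(Y)^2/\ell .
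$$
Combining the cases and using Lemma A2(iii),
$$
Ee^{-\theta v/\ell}\le E\exp\{-(1-C/h)m^2/(8\ell)\}+Cb/h+C/N.
$$
Now (A4) follows from $1-e^{-cx}\ge c(1-e^{-x})$, valid for $0\le c\le1$ and $x\ge0$. $\square$

### *Proof of Theorem* 2(b)

Take $\eta=h^{-16}$. Theorem 1 gives $\Lambda_\eta\le\Lambda$ for large $N$. On the event in part (a), $\tilde I_k=I_k$ whenever $9\eta\ell_k<1$. Thus every segment that is not long is reported correctly, and every long segment passes to Step 5.

Fix a long segment $I$, and call $(D,B_1,\ldots,B_n)$ a design. Consider the designs generated by intervals $\tilde I$ with $|\tilde I|\ge h^{15}$ and $|\tilde I\triangle I|\le9\eta\ell$. Here $D$ takes at most two values, and $9\eta\ell\le D$. Given $D$, each of $B_1$ and $B_n$ therefore takes at most three values, so there are at most 18 designs. For each of them:

- $B_2\cup B\subset I$, and $I$ is one of the intervals compared in Step 7;
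- none of the compared intervals meets another segment;
- $D\ge h^6/2$ and $|B|\ge|\tilde I|-5D\ge(1-6h^{-9})\ell$.

By a union bound, it suffices to bound the unconditional error probability of Steps 6–7 for one fixed design.

Write $\hat A=PA+\varepsilon$. Given $A$ and the $U_i$, the variable $D\|\varepsilon\|^2$ is chi-squared with at most $2h^5+2$ degrees of freedom. Hence
$$
E\{\exp(9h\|\varepsilon\|^2/8)\mid A,U\}\le\{1-9h/(4D)\}^{-(h^5+1)}\le C.\tag{A5}
$$

Now condition on $A$ and all data on $B_2\cup B$, and suppose that $\mu=(\|PA\|-3\|\varepsilon\|)/2>0$. For the other locations in the search range, the variables $c_t/\|\hat A\|$ are independent and normal with variance one. Outside $I$ their mean is $-\|\hat A\|/2\le-\mu$. Inside $I$ it is at least $\|\hat A\|/2-\|\varepsilon\|\ge\mu$, because $\langle\hat A,A\rangle=\|\hat A\|^2-\langle\hat A,\varepsilon\rangle$.

Moving an endpoint of $I$ inwards or outwards thus changes the standardized criterion by a Gaussian random walk $\Sigma_j$ with drift at most $-\mu$. An error requires $\sup_{j\ge1}\Sigma_j\ge0$ for one of these four walks. The sequence $e^{\mu\Sigma_j}$ $(j\ge1)$ is a nonnegative supermartingale with initial mean at most $e^{-\mu^2/2}$. By the maximal inequality, the conditional error probability is at most
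$$
4\exp\{-(\|PA\|-3\|\varepsilon\|)_+^2/8\}\le4\exp(-\theta\|PA\|^2+9h\|\varepsilon\|^2/8).
$$
This bound is trivial if $\mu\le0$, and the last step uses $(x-y)_+^2\ge(1-h^{-1})x^2-hy^2$ for $x,y\ge0$. Taking expectations with (A5) and Lemma A3 proves (4). $\square$

### *Proof of Proposition* 1

Both parts use a prior under which the segments are independent and affect disjoint sets of locations. The posterior then factorizes, so the Bayes probability of recovering all segments is the product of the separate Bayes probabilities.

(a) Let $n=\lfloor T/(4qL)\rfloor\ge T/(8qL)$. Start segment $k$ at $4L\{(k-1)n+j-1\}+1$, with $j$ uniform on $\{1,\ldots,n\}$. Let $\operatorname{pr}_j$ be the resulting law of the data on these $n$ possible positions, and let $\operatorname{pr}_0$ be their law under pure noise. For any rule $\hat\jmath$, splitting according to whether the log likelihood ratio exceeds $x_0$ gives
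$$
\operatorname{pr}_j(\hat\jmath=j)\le1-u_k(x_0)+e^{x_0}\operatorname{pr}_0(\hat\jmath=j).
$$
Average over $j$ and use $e^{x_0}/n\le(qN)^{-1}$.

(b) Start segment $k$ at $4L(k-1)+1$. If it is long and $b_k\le\epsilon$, give it length $\ell_k$ or $\ell_k+1$ with equal probabilities. Dropping $k$, we must show that the Bayes error for this choice is at least $c_\epsilon e^{-(1+3\epsilon)Nb}$.

For one sample, a sufficient statistic $z\in\mathbb R^2$ consists of the standardized sum of the first $\ell$ observations and the next observation. Let $\phi_2$ be the standard bivariate normal density, and put
$$
e_\vartheta=(\cos\vartheta,\sin\vartheta),\qquad p_\vartheta(z)=\phi_2(z)g_G(\langle z,e_\vartheta\rangle).
$$
The two hypotheses have densities $p=p_0$ and $\tilde p=p_{\vartheta_1}$, where $\vartheta_1=\arctan(\ell^{-1/2})\le\ell^{-1/2}$. We first show that
$$
H=\tfrac12\int(p^{1/2}-\tilde p^{1/2})^2\le(1+Ch^{-1/2})b+C/N.\tag{A6}
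$$

Split the integral at the circle of radius $M\in[h,2h]$. Inside it, apply the Cauchy–Schwarz inequality to the integral over $[0,\vartheta_1]$ of
$$
\partial_\vartheta p_\vartheta^{1/2}=\tfrac12p_\vartheta^{1/2}\,m(\langle z,e_\vartheta\rangle)\,\langle z,\partial_\vartheta e_\vartheta\rangle .
$$
Under $p_\vartheta$, the two inner products are distributed as $Y$ and an independent standard normal variable. The disc therefore contributes at most $E\{m(Y)^2/(8\ell);\,|Y|\le M\}$.

Outside the disc, joint convexity of $(x^{1/2}-y^{1/2})^2$ allows us to condition on $a$. Given $a$, the contribution is at most $\Psi(a)$. It is also at most $N^{-8}$ if $|a|\le M-4h^{1/2}$. Thus, with $m=m(Y)$,
$$
H\le E\{m^2/(8\ell);\,|Y|\le M\}+E\{\Psi(a);\,|a|>M-4h^{1/2}\}+N^{-8}.
$$

The event $\{Y\in\mathcal T,\ |Z|\le4h^{1/2}\}$ fails with probability at most $3N^{-3}$. Its complement contributes at most $C/N$ to these terms; for the first, use $m^2\le2Y^2+2E(Z^2\mid Y)$ and the Cauchy–Schwarz inequality. On the event, Lemma A2(i) gives two implications. If $|Y|\le M$, then $m^2/(8\ell)\le(1+h^{-1})\Psi(m)$. If $|a|>M-4h^{1/2}$, then $|Y|>M-8h^{1/2}$ and $\Psi(a)\le(1+Ch^{-1/2})\Psi(m)$. Consequently,
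$$
H\le(1+Ch^{-1/2})\big[b+E\{\Psi(m);\,M-8h^{1/2}<|Y|\le M\}\big]+C/N.
$$
The average of the last expectation over $M\in[h,2h]$ is at most $8h^{-1/2}b$. This proves (A6).

We finish with a standard change of measure. Let $p_*=(p\tilde p)^{1/2}/(1-H)$ and $V=\log(\tilde p/p)$. The reflection exchanging $e_0$ and $e_{\vartheta_1}$ exchanges $p$ and $\tilde p$, so $V$ is symmetric under $p_*$. Also $E_*\cosh(V/2)=1/(1-H)$, and $\cosh(\epsilon x)-1\le\epsilon^2(\cosh x-1)$. Therefore
$$
\int p_*^{1+\epsilon}p^{-\epsilon}=(1-H)^{-\epsilon}E_*\cosh(\epsilon V/2)\le\exp\left\{\frac{\epsilon(1+\epsilon)H}{1-H}\right\},
$$
and the same holds with $\tilde p$ in place of $p$.

By Hölder's inequality, any event with probability at least $1/2$ under $p_*^{\otimes N}$ has probability at least
$$
2^{-(1+\epsilon)/\epsilon}\exp\{-(1+\epsilon)NH/(1-H)\}
$$
under both hypotheses. One of the two decision regions of any test is such an event. By (A6) and $b\le\epsilon\le1/10$, we have $(1+\epsilon)NH/(1-H)\le(1+3\epsilon)Nb+C$ for $N\ge N_\epsilon$, as required. $\square$

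### *Proof of Theorem* 3

(a) Lengthening a long segment by one leaves $u_k$ unchanged and multiplies $b_k$ by a factor in $[\ell_k/(\ell_k+1),1]$. Under (5), $\Lambda\sim\log T$, so (4) eventually gives $\mathcal R(\hat{\mathbb I})\le2/N+C\Delta(c)$.

Under the alternative assumption, let $\eta\to0$ so slowly that $\eta\ge N^{-1}$ and $\Lambda_\eta\le\{1+o(1)\}\log T$. Eventually $9\eta\ell_k<1$ for all $k$ and no segment is long, so Theorem 2(a) gives the result.

(b) Under either assumption, $x_0\ge c\log T$ eventually. Choose $\epsilon\le1/10$ with $1+3\epsilon\le1/c$. Under (5), the terms with $b_k>\epsilon$ contribute at most $qe^{-\epsilon N}=o(1)$ to the second sum in $\Delta(c)$. Under the alternative assumption, that sum is eventually empty. One of the two sums is at least $\Delta(c)/2$, so Proposition 1 gives
$$
1-\mathcal R^*\le\exp\{o(1)-\min(1,c_\epsilon)\Delta(c)/2\}.\qquad\square
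$$

### *Proof of Corollary* 1

Drop $k$ and write $g=g_G$. Jensen's inequality gives $E\exp(m^2/h^2)\le2$. Hence $F\le h^2$ and $E(m^2;\,|m|>h^2)\le N^{-2}$ for large $N$. For a long segment it follows that
$$
(1-h^{-1})(F-N^{-2})\le8\ell b\le F.\tag{A7}
$$

Considering the limits at $0$, $1$ and $\infty$ shows that, for $x>0$,
$$
x\max(1,x^{-1/2})(\log x)^2\le C\{1+(\log x)_+\}(x\log x-x+1).
$$
Put $x=g(y)\le e^{y^2/2}$ and integrate against $\phi$ over $|y|\le h^2$. The result is at most $Ch^4K$. On $|y|>h^2$, the left side is at most $C+g(y)y^4$, whose integral against $\phi$ is at most $N^{-2}$ for moderate amplitudes. Thus
$$
E\big[\max\{1,g(Y)^{-1/2}\}\{\log g(Y)\}^2\big]\le Ch^4K+N^{-2}.\tag{A8}
$$
For $0<t\le1/2$, Taylor's theorem now gives $E\{g(Y)^{-t}\}\le1-tK+t^2(Ch^4K+N^{-2})$. Markov's inequality with $t=h^{-5}$ yields
$$
u(x)\le C\exp[-h^{-5}\{(1-C/h)NK-x\}].
$$

In (a), this gives $\sum_ku_k(\Lambda)\le Cq\exp\{-\epsilon\Lambda/(2h^5)\}\to0$. By (A7), the last sum in (4) is $O(q^{-\epsilon/2})$ uniformly over $\mathcal C$.

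In (b), $x_0\sim\log T$. Chebyshev's inequality and (A8) give $u_k(x_0)\to1$, so Proposition 1(a) applies.

In (c), (A7) gives $\max_kb_k\to0$ and $Nb_k\le(1-\epsilon)\log q$. Apply Proposition 1(b) with $\epsilon/10$ in place of $\epsilon$; the sum there diverges. $\square$

### *Proof of Corollary* 2

The amplitudes are eventually moderate. Let $H_0=1-\int(f\phi)^{1/2}$. Jensen's inequality and the logarithmic Sobolev inequality give $2H_0\le K\le F/2$. We claim that
$$
H_0,\ K,\ F=N^{\kappa-1+o(1)}.\tag{A9}
$$
The calculation is of the kind used by Cai & Wu (2014).

Assume that $\nu>0$, by symmetry. Let $f_1$ be the $N(\nu,1+\tau^2)$ density and $m_1(y)=(\nu+\tau^2y)/(1+\tau^2)$, so that $mf=\pi m_1f_1$. Then
$$
H_0\ge\frac{\pi^2}4\int\frac{(f_1-\phi)^2}{2\phi+\pi f_1},\qquad F\le2\int m_1^2\min(\pi f_1,\pi^2f_1^2/\phi).
$$
The second bound requires $\pi\le1/2$; when $\beta=0$, use $F\le\nu^2+\tau^2$ instead. If $\tau=0$ and $\nu=N^{-r}$, both bounds have order $\pi^2\nu^2$, which proves (A9).

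In the other cases put $y=(2h)^{1/2}x$, and set $r=0$ in $\alpha$ if $\nu=N^{-r}$. Uniformly for bounded $x$,
$$
\pi f_1=N^{-\alpha(x)+o(1)},\qquad\phi=N^{-x^2+o(1)}.
$$
The range of sufficiently large $|x|$ contributes an arbitrarily small power of $N$ to $\int m_1^2\pi f_1$. Hence $F\le N^{\kappa-1+o(1)}$; for $\beta=0$ this holds because $\kappa=1$.

For the lower bound, $x=r^{1/2}$ shows that $1-\kappa\le2\beta$. If equality holds, it suffices that $H_0/\pi^2$ is bounded away from zero, which is true because $\int|f_1-\phi|$ is. Otherwise a minimizer in the definition of $\kappa_0$ satisfies $\alpha(x)-\beta<x^2$, so $f_1/\phi\to\infty$ uniformly near it. Integrating over small neighbourhoods of that point gives $H_0\ge N^{\kappa-1-o(1)}$. This proves (A9).

Since $q,L\le T$, we have $\lambda\le\Lambda\le N^{\zeta+o(1)}$. Markov's inequality gives $u(x)\le\exp(x/2-NH_0)$. As $S(I_k)\ge W_k$, part (a) follows. In part (b), the same bound gives $\sum_ku_k(\Lambda)\to0$. For long segments, (A7) gives $Nb_k=N^{\kappa_k-\gamma_k+o(1)}$, so the last sum in (4) also tends to zero.

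In the first case of (c), all segments are long, $b_k\to0$ and $Nb_k=o\{\log(2q)\}$ uniformly. The sum in Proposition 1(b) is then bounded away from zero. The second case follows from Corollary 1(b). $\square$

### *Comparison with the detectable region of Jeng et al.* (2013)

For common variants, that region has $\beta<1/2$, with $r<1/2-\beta$ if $\tau=0$. Clearly $\kappa>0$ there. For rare variants, put $d=\min\{(1+\tau^2)/4,(1+\tau^2)^{-1}\}$. The region is
$$
r>\begin{cases}[1-\{(1+\tau^2)(1-\beta)\}^{1/2}]^2,&\beta\ge1-d,\\(1-\tau^2)_+(\beta-1/2),&1/2\le\beta<1-d.\end{cases}
$$
We need an $x$ with $\max\{\alpha(x),2\alpha(x)-x^2\}<1$. If $r\ge1$, take $x=r^{1/2}$. If $2r^{1/2}<1-\tau^2$, only the second line can apply, and $x=2r^{1/2}/(1-\tau^2)<1$ gives
$$
2\alpha(x)-x^2=2\beta-2r/(1-\tau^2)<1,
$$
so $\alpha(x)<1$ as well. In the remaining cases take $x=1$. Then $\alpha(1)<1$ follows directly in the first line, and from $\alpha(1)\le\beta+d$ in the second.
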